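\documentclass[fleqn,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{\textsc{Poisson spike trains without delayed coincidences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independence tests based on the delayed coincidence count interpret a lack of coincidences as inhibition, while assuming that each spike train is a homogeneous Poisson process. We ask whether this assumption allows the inhibition to be total: can $L$ Poisson processes be coupled so that no window of length $\delta$ ever contains a spike of each of them? This is possible below a critical delay $\delta_c$ and impossible above it. For two neurons, we prove that $1/(2\delta_c)$ is the logarithmic mean of the two firing rates. The main result is that, for $L$ neurons of rate $\lambda$, the critical delay is exactly $(\log L)/\lambda$ as soon as $L$ exceeds an absolute constant. At this delay, every position of the sliding window is empty for one and only one neuron. The formula is false for $L=2$ and for $L=3$. An asymptotically sharp criterion for unequal rates follows.
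\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A recorded neuron is usually summarized by its spike train, the set of times at which it fires. A classical way to look for an interaction between several neurons is to count how often they fire almost together. The Unitary Events method \citep{Grun2002} does so after cutting time into bins. The delayed coincidence count uses a sliding window instead. Its behaviour for independent homogeneous Poisson processes was obtained in \citep{MTGAUE} for two neurons and in \citep{CL} for any number of neurons, which gives the GAUE independence test. Resampling tests for two neurons, free of the Poisson assumption, came afterwards \citep{Albert}.

The GAUE test is two-sided, and a deficit of coincidences is read as inhibition. Yet \citet{CL} point out that their model of dependent Poisson trains, obtained by injecting common spikes, can only create an excess. The same limitation holds for every infinitely divisible pair of Poisson processes, whose cross-covariance is non-negative (see \citep{JG} and the references therein). Negatively correlated Poisson processes do exist \citep{GMW}. This suggests the following question, which we have not met in the literature: \emph{can trains that are each exactly Poisson have no delayed coincidence at all?} The difficulty is that a Poisson train has arbitrarily long bursts. Another neuron must stay silent meanwhile, and its own law must keep no trace of this.

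The closest earlier work known to us is on avoidance couplings of random walks \citep{AHMWW}. Theorem 3.1 there gives the exact holding probability above which two walkers on a triangle can avoid each other. Its negative half compares the exponential costs of two rare events, and we borrow this idea for two neurons. The two-neuron problem can also be read as the domination of a Poisson process by a finitely dependent random set, in the spirit of \citep{LSS}; see \citep{HT} for related thresholds in the continuum. For more than two neurons, our constraint is no longer pairwise. It asks that $L$ stationary random sets with prescribed laws cover the line. At a single time, this is the elementary theory of mutually exclusive events \citep{DD}, and an exact partition is an instance of complete mixability \citep{WW}. Our main theorem produces such a partition at all real times simultaneously, with the whole law of each set prescribed.

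Section \ref{sec:notions} defines the critical delay. The results are stated in Section \ref{sec:study}, and Section \ref{sec:illu} explains their meaning for the GAUE test. The proofs are gathered in Section \ref{sec:proofs}.

\section{Notions of coincidence and of separation}\label{sec:notions}

Fix $L\ge2$ and positive rates $\lambda_1,\dots,\lambda_L$. A \emph{coupling} on an interval is a family $(N_1,\dots,N_L)$ of point processes, defined on one probability space, in which $N_l$ is a homogeneous Poisson process of rate $\lambda_l$ on that interval. These are Assumptions A1 and A2 of \citep{CL}, without the independence hypothesis. By default the interval is the real line.

\subsection{Binned and delayed coincidences}

With bins of length $\delta$, our question is easy. Neuron $l$ is silent in a given bin with probability $e^{-\lambda_l\delta}$, and distinct bins can be treated independently. Events can be arranged to cover a probability space exactly when their probabilities add up to at least $1$. So bins in which all neurons fire can be avoided if and only if $\delta\le\delta_*$, where $\delta_*$ is defined by
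\begin{equation}\label{eq:star}
\sum_{l=1}^L e^{-\lambda_l\delta_*}=1.
\end{equation}
For equal rates $\lambda$, one has $\delta_*=(\log L)/\lambda$.

The \emph{delayed coincidence count} on a window $[a,b]$ is
\[
X(\delta)=\sum_{(x_1,\dots,x_L)\in\prod_l (N_l\cap[a,b])}\mathbf 1_{\max_l x_l-\min_l x_l\le\delta}.
\]
To make it vanish, one has to meet a continuum of overlapping constraints. These are expressed by the \emph{silent sets}
\[
V_l=\{t:\ N_l((t-\delta,t])=0\},\qquad l=1,\dots,L.
\]
Each $V_l$ is the vacant set of a one-dimensional Boolean model.

\subsection{The critical delay}

\begin{defin}
A coupling is \emph{$\delta$-separated} if, almost surely, every $(x_1,\dots,x_L)\in\prod_lN_l$ satisfies $\max_l x_l-\min_l x_l\ge\delta$. Equivalently, every open interval of length $\delta$ is empty for at least one neuron. The \emph{critical delay} $\delta_c=\delta_c(\lambda_1,\dots,\lambda_L)$ is the supremum of the $\delta\geq 0$ for which a $\delta$-separated coupling exists on the line.
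\end{defin}

\begin{prop}\label{prop:basic}
The following statements hold.
\begin{enumerate}
\item One has $\delta_c\le\delta_*$, and there is a jointly stationary $\delta_c$-separated coupling. For this coupling, almost surely, $X(\delta)=0$ for every window and every $\delta<\delta_c$.
\item If $\delta>\delta_c$, there are $c,T>0$ such that $\EE[X(\delta)]\ge c\lfloor (b-a)/T\rfloor$ for every $[a,b]$ and every coupling on $[a,b]$.
\item If $\delta=\delta_c=\delta_*$, the silent sets of any $\delta$-separated coupling almost surely form a partition of the line.
\end{enumerate}
\end{prop}

By the second point, a $\delta$-separated coupling on a half-line is enough to prove that $\delta\le\delta_c$.

\section{Study of the critical delay}\label{sec:study}

\subsection{Two neurons}

\begin{thm}\label{thm:two}
For $L=2$,
\[
\delta_c(\lambda_1,\lambda_2)=\frac{\log\lambda_1-\log\lambda_2}{2(\lambda_1-\lambda_2)},
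\]
where the right-hand side means $1/(2\lambda)$ if $\lambda_1=\lambda_2=\lambda$.
\end{thm}

An optimal coupling is explicit. Let $r$ be twice the right-hand side above. Then
\begin{equation}\label{eq:r}
\lambda_1e^{-\lambda_1r}=\lambda_2e^{-\lambda_2r},\qquad
\int_0^r\lambda_2e^{(\lambda_1-\lambda_2)s}\,ds=\int_0^r\lambda_1e^{(\lambda_2-\lambda_1)s}\,ds=1.
\end{equation}

\begin{defin}[The exclusion model]\label{def:excl}
Let $\Pi$ be a Poisson process of rate $\lambda_1$ on $(0,\infty)$. Independently, let $S_1,S_2,\dots$ be i.i.d.\ with density $\lambda_2e^{(\lambda_1-\lambda_2)s}$ on $[0,r]$. Set $T_0=0$ and proceed as follows.
\begin{itemize}
\item If $\Pi$ has no point in $(T_k,T_k+S_{k+1}]$, then $T_{k+1}=T_k+S_{k+1}$.
\item Otherwise $T_{k+1}=x+r$, where $x$ is the first point of $\Pi$ after $T_k$ such that $\Pi((x,x+r])=0$.
\end{itemize}
The two trains are $N_1=\Pi+r/2$ and $N_2=\{T_k:k\ge1\}$, observed on $(r/2,\infty)$.
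\end{defin}

The second neuron thus waits for the end of every burst of the first one. The density of the $S_k$ is chosen so that its interspike intervals are nevertheless exponential.

\subsection{More than two neurons}

For two neurons of equal rate, $\lambda\delta_c=1/2$ whereas $\lambda\delta_*=\log2$. Sliding windows are therefore strictly harder to keep free of coincidences than bins. This remains true for three neurons.

\begin{prop}\label{prop:small}
Suppose that all the rates are equal to $\lambda$. If $L=3$, then $\lambda\delta_c<\log3$. For every $L\geq 2$, one has $\lambda\delta_c>\log(L/4)$.
\end{prop}

Our main result is that the loss disappears entirely for large populations.

\begin{thm}\label{thm:main}
There is an absolute constant $L_0$ such that, for every $L\ge L_0$ and every $\lambda>0$,
\[
\delta_c(\lambda,\dots,\lambda)=\frac{\log L}{\lambda}.
\]
Hence there are $L$ jointly stationary Poisson processes of rate $\lambda$ such that, almost surely, for every real $t$, exactly one of them has no spike in $(t-\delta_c,t]$.
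\end{thm}

No slack is available in this statement, so no error can be tolerated in the construction. The main obstacle is that a silent set has, with positive probability, gaps of length exactly $\delta$. Thus, given the past, a neuron may have to take over at one prescribed instant, and another one must give way at that same instant. The proof lets some neurons deviate from their law conditionally on the past of the \emph{whole population}. These deviations are only imposed on neurons that have not observed their cause, and they average to zero conditionally on the neuron's \emph{own} past.

For unequal rates, condition \eqref{eq:star} is asymptotically sharp, with no restriction on the ratios between the rates.

\begin{cor}\label{cor:unequal}
For every $\eta>0$ there is a constant $C$ such that, for every $L$, every $\delta$ and all rates,
\[
\min_l\lambda_l\delta\ge C\quad\text{and}\quad\sum_{l=1}^Le^{-\lambda_l\delta}\ge1+\eta
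\qquad\Longrightarrow\qquad\delta\le\delta_c.
\]
\end{cor}

\section{Illustration: inhibitory alternatives for the GAUE test}\label{sec:illu}

Consider $M$ i.i.d.\ trials drawn from some coupling. By the law of large numbers, the GAUE statistic of \citep{CL}, divided by $\sqrt M$, converges to $(\EE[X(\delta)]-m_0)/\sigma$. Here $m_0$ and $\sigma$ are the mean and the asymptotic standard deviation computed under independence, so they do not depend on the coupling. This limit is at least $-m_0/\sigma$. By Proposition \ref{prop:basic}, the bound is attained on every window if $\delta<\delta_c$, and on no sufficiently long window if $\delta>\delta_c$.

Theorem \ref{thm:two} gives the following values.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Rates (Hz) & $8$ and $8$ & $8$ and $20$ & $20$ and $20$ & $50$ and $50$\\
\hline
Critical delay (ms) & $62.5$ & $38.2$ & $25$ & $10$\\
\hline
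\end{tabular}
\end{center}
The simulations of \citep{CL} use rates between $8$ and $20$Hz and a delay of $10$ms. They lie entirely in the region where total inhibition is compatible with Poisson trains. Definition \ref{def:excl} is a counterpart of the injection model there. Using it in a trial with probability $\theta$, and independent trains otherwise, gives $\EE[X(\delta)]=(1-\theta)m_0$ for any $\theta\in[0,1]$.

\section{Conclusion}

Whether Poisson spike trains can avoid all delayed coincidences is decided by a critical delay. We have computed it for two neurons with arbitrary rates, and for every sufficiently large population with equal rates. In the second case it coincides with the threshold of the binned count.

We have not determined $\delta_c$ for $3\le L<L_0$. We have not optimized $L_0$ either, and our estimates make it very large. For moderate $L$, Propositions \ref{prop:basic} and \ref{prop:small} locate $\lambda\delta_c$ within $\log4$. The argument that excludes a partition for $L=3$ does not apply to $L=4$, and we do not know whether $L_0=4$ is admissible.

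\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:basic}}

In a $\delta$-separated coupling, the interval $(0,\delta)$ is empty for some neuron. The union bound gives $\sum_le^{-\lambda_l\delta}\ge1$, so $\delta_c\le\delta_*$.

Equip configurations with the vague topology. Since the marginals are fixed, the laws of couplings form a weakly compact set. The event that some $L$-tuple of spikes in $(-R,R)$ has range less than $\delta$ is open, so its probability is lower semicontinuous. Letting $\delta$ increase to $\delta_c$ gives a $\delta_c$-separated coupling. Any limit point of the averages of its time shifts over $[0,R]$, $R\to\infty$, is stationary and $\delta_c$-separated.

Suppose that for every integer $k\geq 1$ there is a coupling on $[-k,k]$ with $\PP(X(\delta)\ge1)\le1/k$. Extend these couplings to the line by independent Poisson processes. Any limit point is $\delta$-separated, so $\delta\le\delta_c$. If $\delta>\delta_c$, there is therefore a $k$ such that $\EE[X(\delta)]\ge1/k$ for every coupling on a window of length $2k$. Summing over consecutive windows proves the second point.

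In the third point, the function $\sum_l\mathbf 1_{V_l}(t)$ is at least $1$ outside a locally finite set, and has expectation $1$. So it almost surely equals $1$ for almost every $t$. Being right-continuous, it equals $1$ everywhere. \qed

\subsection{Proof of Theorem \ref{thm:two}}

\paragraph{Lower bound.}
In Definition \ref{def:excl}, an induction shows that $\Pi((T_k-r,T_k])=0$ for all $k$. So the two trains are at distance at least $r/2$. The $T_k$ are stopping times, and the strong Markov property shows that their increments are i.i.d. It remains to check that $T_1$ is exponential with parameter $\lambda_2$.

Let $E$ be the first point of $\Pi$. Then $T_1=S_1$ if $S_1<E$, and $T_1=E+B$ otherwise, with $B$ independent of $(E,S_1)$. Fix $z>0$ and put $d=e^{-(\lambda_1+z)r}$. The variable $B$ equals $r$ if the next gap of $\Pi$ exceeds $r$. If not, it is this gap plus an independent copy of $B$. Hence
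\[
\EE[e^{-zB}]=d+\frac{\lambda_1(1-d)}{\lambda_1+z}\,\EE[e^{-zB}],
\qquad\text{that is}\qquad
\EE[e^{-zB}]=\frac{(\lambda_1+z)d}{z+\lambda_1d}.
\]
By \eqref{eq:r},
\begin{align*}
\EE[e^{-zS_1};S_1<E]&=\EE[e^{-(\lambda_1+z)S_1}]=\int_0^r\lambda_2e^{-(\lambda_2+z)s}ds=\frac{\lambda_2-\lambda_1d}{\lambda_2+z},\\
\EE[e^{-zE};E\le S_1]&=\frac{\lambda_1}{\lambda_1+z}\left(1-\EE[e^{-(\lambda_1+z)S_1}]\right)=\frac{\lambda_1}{\lambda_1+z}\cdot\frac{z+\lambda_1d}{\lambda_2+z}.
\end{align*}
Therefore
\[
\EE[e^{-zT_1}]=\frac{\lambda_2-\lambda_1d}{\lambda_2+z}+\frac{\lambda_1d}{\lambda_2+z}=\frac{\lambda_2}{\lambda_2+z}.
\]

\paragraph{Upper bound.}
Let $\delta>r/2$ and consider any coupling. By \eqref{eq:r}, there is $\theta\in(0,\lambda_2)$ with $\int_0^{2\delta}\lambda_1e^{(\theta-\lambda_1)s}ds=1$. Let $E_1,E_2,\dots$ be the successive waiting times of $N_1$ from time $-\delta$. The products $\prod_{j\le k}e^{\theta E_j}\mathbf 1_{E_j\le2\delta}$ form a martingale of mean $1$. Stop it when $E_1+\dots+E_k$ first reaches $T+\delta$. The stopped martingale is bounded by $e^{\theta(T+3\delta)}$, so its final value is nonzero with probability at least $e^{-\theta(T+3\delta)}$.

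On that event, every point of $[0,T]$ is within distance $\delta$ of $N_1$. For large $T$, its probability exceeds $e^{-\lambda_2T}=\PP(N_2([0,T])=0)$. So with positive probability the two trains come within distance $\delta$, and $\delta_c\le\delta$. \qed

\subsection{Proof of Proposition \ref{prop:small}}

Let $L=3$ and suppose that $\delta_c=\delta_*$. Rescale time so that both equal $1$. By Proposition \ref{prop:basic}, the components of $V_1,V_2,V_3$ tile the line for some coupling. Two components of the same $V_l$ are at distance at least $1$. Among four consecutive tiles, two belong to the same neuron. Hence any two consecutive tiles have total length at least $1$.

Almost surely, $N_1$ has a spike whose two adjacent interspike intervals have lengths in $(1,3/2)$. This gives two components of $V_1$, of lengths $s,s'<1/2$, separated by a gap of length exactly $1$. This gap contains at most one component of $V_2$ and one of $V_3$. Almost surely no component has length exactly $1$, so it contains two, of lengths $h$ and $1-h$. Then $s+h\ge1$ and $1-h+s'\ge1$. This gives $s+s'\ge1$, a contradiction.

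For the second statement, let $k=\lfloor\log_2L\rfloor$ and index $2^k$ of the neurons by the $k$-periodic binary sequences $c$. Cut the line into bins of length $h=(\log2)/\lambda$, and let $(\omega_j)_{j\in\mathbb Z}$ be independent fair bits. Neuron $c$ is silent in bin $j$ if $\omega_j=c_j$. Otherwise it receives there an independent Poisson process conditioned to be nonempty. Each train is Poisson, and any $k$ consecutive bins are empty for some neuron. Hence $\lambda\delta_c\ge(k-1)\log2>\log(L/4)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By scaling, take $\delta=1$ and $\lambda=\log L$. Let $V$ be the silent set of a Poisson process of rate $\lambda$. It suffices to partition a half-line into $L$ random sets, each distributed as the trace of $V$ on that half-line. Indeed, drawing each train from its conditional law given this trace then yields a $1$-separated coupling on a half-line.

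Throughout, $L$ is large and implicit constants are absolute. A quantity is \emph{negligible} if it is $O(L^{-c})$ for some absolute $c>0$. Multiplication by a fixed power of $\lambda$ preserves this property. Set
\[
\varepsilon=1/\lambda,\qquad\gamma=L^{-3/4},\qquad w=L^{-1/8},\qquad K=\lceil3\sqrt L\,\rceil,\qquad n=L-4K.
\]
Let $\rho$ be the exponential law of parameter $\lambda$ conditioned on $(0,\varepsilon]$. Its density there lies between $\lambda/2$ and $2\lambda$.

The components of $V$ are the intervals $[u,v)$ for which $u-1$ and $v$ are consecutive spikes. Two components are at distance at least $1$. We have $\PP(t\in V)=1/L$, and the left endpoints and the right endpoints each have intensity $\lambda/L$. Hence, for any interval $J$,
\begin{equation}\label{eq:hit}
\PP(V\cap J\ne\emptyset)\le(1+\lambda|J|)/L.
\end{equation}

\paragraph{Step 1. A Markov description of one neuron.}
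Let $\PP$ be the law of a Poisson process $N$ on $(-1,\infty)$, and write its first spike as $\zeta-1$. For $x\in(0,1]$, let $\QQ_x=\PP(\,\cdot\mid\zeta=x)$. Under $\QQ_x$, the set $V\cap[0,\infty)$ is distributed as the stationary silent set intersected with $[x,\infty)$.

We introduce \emph{states} $y$, each with a law $\PP_y$ for $N$:
\begin{itemize}
\item the state $\bullet$, with $\PP_\bullet=\PP(\,\cdot\mid\zeta>1)$;
\item the state $\circ$, with $\PP_\circ=\PP(\,\cdot\mid\zeta\le1/2)$;
\item the states $x\in(\varepsilon,1]$, with $\PP_x=\QQ_x$;
\item the states $x\in(0,\varepsilon]$, with $\PP_x=\QQ_x(\,\cdot\mid V\cap[0,\varepsilon]=\emptyset)$;
\item the \emph{starred} states $x^*$, $x\in(0,\varepsilon]$, with $\PP_{x^*}$ defined by
\begin{equation}\label{eq:split}
\QQ_x=(1-\gamma)\PP_x+\gamma\PP_{x^*}.
\end{equation}
\end{itemize}
The splitting \eqref{eq:split}, in the manner of \citep{Nummelin}, defines a probability because $\QQ_x(V\cap[0,\varepsilon]\neq\emptyset)\le2/L\le\gamma$. Under every $\PP_y$, the spikes after time $\varepsilon$ form a Poisson process independent of the earlier ones. Moreover, $0\in V$ if and only if $y=\bullet$.

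Let $N'=(N\cap(2,\infty))-3$, and write its first spike as $\zeta'-1$. Define the \emph{next state} by
\[
Y=\begin{cases}
\bullet&\text{if }\zeta'>1,\\
\circ&\text{if }\zeta'\le1/2\text{ and }N((3/2,2])>0,\\
\zeta'&\text{otherwise.}
\end{cases}
\]
In the last case, if $\zeta'\le\varepsilon$, a star is added with probability $\gamma$, using an independent coin. The \emph{outcome} of the block $[0,3)$ is $Z=(A,Y)$, where $A=V\cap[0,3)$. Let $P_y$ be its law under $\PP_y$, and $\mu$ its law under $\PP$. Almost surely,
\begin{equation}\label{eq:end}
\begin{aligned}
Y=\bullet&\iff A\text{ contains a left neighbourhood of }3,\\
Y=\circ&\implies A\cap[2,3)=\emptyset,\\
Y\text{ is starred}&\implies A\cap[2+\varepsilon,3)=\emptyset.
\end{aligned}
\end{equation}
The pair $(A\cap[2,3),Y)$ only involves the coin and the spikes in $(1,3]$. Hence
\begin{equation}\label{eq:forget}
(A\cap[2,3),Y)\text{ has the same law under }\mu\text{ and under every }P_y.
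\end{equation}
Let $\pi$ be the law of $Y$. Then $\pi(\bullet)=1/L$ and $\pi(\circ)=(1-L^{-1/2})^2$. On the starred states, identified with $(0,\varepsilon]$, the measure $\pi$ is a multiple of $\rho$ of mass at most $L^{-5/4}$.

\begin{lem}\label{lem:markov}
One has $\mu=\int P_y\,\pi(dy)$. Suppose that $Y_{-1}$ has law $\pi$ and that, for every $k\geq 0$, the pair $(A_k,Y_k)$ has law $P_{Y_{k-1}}$ given the preceding variables. Then $\bigcup_{k\ge0}(3k+A_k)$ is distributed as the stationary set $V\cap[0,\infty)$.
\end{lem}

\begin{proof}
Under $\PP_y$, the process $N'$ has law $\PP$ and is independent of the spikes up to time $2$. The set $A$ is a function of these spikes and of $\zeta'$. In the first two cases of the definition of $Y$, it does not depend on the value of $\zeta'$ within the range prescribed by that case. So, given $A$ and the value of $Y$ before starring, $N'$ has law $\PP_\bullet$, $\PP_\circ$ or $\QQ_{\zeta'}$, according to the case. Averaging over the coin with \eqref{eq:split} gives
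\[
\EE_y[f(A)h(N')]=\EE_y\big[f(A)\,\EE_Y[h(N)]\big]
\]
for all bounded measurable $f,h$. Taking $f=1$ gives $\PP=\int\PP_y\,\pi(dy)$. Since $V\cap[3,\infty)$ is the translate by $3$ of the silent set of $N'$ on $[0,\infty)$, the last claim follows by induction on the number of blocks.
\end{proof}

Define
\[
G=P_\bullet+nP_\circ,\qquad\bar\xi=L\pi-\mathrm{d}_\bullet-n\,\mathrm{d}_\circ,
\]
where $\mathrm d$ denotes a Dirac mass. Since $L\pi(\circ)\ge L-2\sqrt L\ge n$, the measure $\bar\xi$ is positive. It has mass $4K-1$, and gives no mass to $\bullet$. We have
\begin{equation}\label{eq:total}
L\mu=G+\int P_y\,\bar\xi(dy),\qquad L\mu(t\in A)=1\quad\text{for all }t\in[0,3).
\end{equation}

\paragraph{Step 2. Estimates.}
An outcome $(A,y)$ is called
\begin{itemize}
\item \emph{idle} if $A=\emptyset$ and $y$ is not starred;
\item \emph{simple} if $A$ is one nonempty interval and $y$ is not starred;
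\item \emph{rare} otherwise.
\end{itemize}
It is \emph{busy} if it is not idle. Write $z_\circ=(\emptyset,\circ)$. A \emph{filler} is a simple outcome $([u,v),y)$ with $v-u\le2\varepsilon$ and
\[
y=\circ\ \text{ if }v\le2,\qquad y=v-2\ \text{ if }2<v<3,\qquad y=\bullet\ \text{ if }v=3.
\]
A filler is identified with its interval. Densities of measures on intervals are taken with respect to $du\,dv$ for $0<u<v<3$, to $dv$ for the intervals $[0,v)$, to $du$ for the intervals $[u,3)$, and to a unit mass at $[0,3)$. The \emph{endpoint density} of a measure on outcomes is the density of the intensity measure of the endpoints of $A$ in $(0,3)$.

\begin{lem}\label{lem:est}
The following bounds hold uniformly.
\begin{enumerate}
\item On fillers, $G$ has density at least $1$. The intervals of the simple outcomes have density at most $\lambda^2$ under $G$.
\item The mass and the endpoint density of $G|_{\rm rare}$ are negligible.
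\item The endpoint density of $\int P_y\,\bar\xi(dy)$ is negligible. So is the density of the pairs $(x,t)$, where $t\ne x$ is an endpoint of $A$ in $(0,3)$, under $\bar\xi(dx^*)P_{x^*}(dz)$.
\item If $y\neq\bullet$ is not starred, then $P_y({\rm busy})=O(\lambda/L)$. Moreover $P_{x^*}({\rm busy})\le w$.
\end{enumerate}
\end{lem}

\begin{proof}
Under $\mu$, the intensity of the components $[u,v)$ of $A$ has density $L^{-1}\lambda^je^{-\lambda(v-u)}$, where $j\le2$ is the number of endpoints in $(0,3)$. As $G\le L\mu$, this gives the upper bound in the first point. Given a component of $V$, the spikes outside the corresponding interspike interval are Poisson. By \eqref{eq:hit}, another component then meets $[0,3)$ with probability $O(\lambda/L)$.

Now condition on a component $[u,v)$ of $A$ with $v-u\le2\varepsilon$. We claim that the outcome is the corresponding filler with probability $1-o(1)$. If $v\le2$, the interval $(3/2,2]$ either contains the spike $v$ or is unconstrained, and $(2,5/2]$ is unconstrained. So $Y=\circ$ with probability at least $1-2L^{-1/2}$. If $2<v<3$, then $\zeta'=v-2$ and $Y\ne\circ$ by \eqref{eq:end}, so $Y=v-2$ with probability at least $1-\gamma$. If $v=3$, then $Y=\bullet$. This proves the claim.

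If $u=0$, then $\zeta>1$. If $u>0$, then $\zeta\le1/2$ with probability at least $1-L^{-1/2}$, since $(-1,-1/2]$ either contains the spike $u-1$ or is unconstrained. Finally $\PP_\bullet=L\,\PP(\,\cdot\,;\zeta>1)$ and $\PP_\circ\ge\PP(\,\cdot\,;\zeta\le1/2)$. So the density of $G$ on fillers is at least $(1-o(1))e^{-2}\lambda\ge1$.

Given an endpoint, the outcome is rare with probability $O(\lambda/L)+\gamma$. So the endpoint density of $L\mu|_{\rm rare}$ is $O(\lambda^2/L+\lambda\gamma)$. A rare outcome has an endpoint in $(0,3)$ or is starred, and the starred outcomes have $L\mu$-mass at most $L^{-1/4}$. This proves the second point.

For the third point, the state $\circ$ contributes $O(K\lambda/L)$, since $P_\circ\le2\mu$. By \eqref{eq:split}, the other states together contribute a mixture of the laws $\QQ_x$, with mixing density
\[
L\lambda e^{-\lambda x}\left(L^{-1/2}\mathbf 1_{x\le1/2}+\mathbf 1_{1/2<x\le1}\right)\le\lambda\sqrt L.
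\]
Under $\QQ_x$, the endpoints have intensity at most $L^{-1}\mathrm d_x+2\lambda L^{-1}dt$. Both densities in the statement are thus $O(\lambda^2L^{-1/2})$.

The last point follows from \eqref{eq:hit}, from the bound $L^{-5/4}$ on the probability of a star, and from $\PP_\circ\le2\PP$, $\PP_x\le2\QQ_x$ and $\PP_{x^*}\le\gamma^{-1}\QQ_x$.
\end{proof}

\paragraph{Step 3. A random tiling of one block.}
A \emph{tiling} is a finite family of outcomes whose sets, possibly empty, partition $[0,3)$. A \emph{grid} is a sequence $g_k=k\varepsilon+U_k$, $k\ge0$, where the $U_k$ are independent with law $\rho$, and independent of everything else. To \emph{complete} an outcome $(A,y)$, cut the components of $[0,3)\setminus A$ at the grid points and turn the nonempty pieces into fillers. This gives a tiling with $O(\lambda)$ members, of which $(A,y)$ is called the \emph{seed}. Cutting all of $[0,3)$ gives a tiling without seed. In two cases below, the law of $g_0$ alone is modified.

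Let $\xi$ be a positive measure of mass $4K-1$ on the states other than $\bullet$, giving mass at most $1$ to the starred states. The measure $\bar\xi$ is an example. We build a probability measure on tilings as the sum of three parts.

\medskip\noindent\emph{Part I.} For $y\ne\bullet$ not starred, let $\Gamma_y$ be the measure on tilings obtained by completing a seed distributed according to $P_y|_{\rm busy}$. The member containing $0$ is a filler $[0,v)$. Let $\phi_y$ be the image of $\Gamma_y$ under this $v$. If $y\ne\circ$, the seed avoids $[0,\varepsilon]$, so $\phi_y=P_y({\rm busy})\rho$. If $y=\circ$, then $v$ is either $g_0$ or a left endpoint of the seed in $(0,\varepsilon]$, so $\phi_\circ\le(P_\circ({\rm busy})+4/L)\rho$. In both cases $\phi_y\le w\rho/(4K)$, by Lemma \ref{lem:est}.

For $y=x^*$, \emph{set $g_0=x$}. Let $\Gamma_{x^*}$ be obtained by completing a seed distributed according to $P_{x^*}|_{\rm busy}$, and adding tilings without seed so that the total mass is $w$. Since the seed avoids $[0,x)$, the first filler is always $[0,x)$. Here we define $\phi_{x^*}=w\rho$.

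Part I is the sum of $\int\Gamma_y\,\xi(dy)$ and of a measure on tilings without seed, in which $g_0$ is distributed according to
\[
2w\rho-\int\phi_y\,\xi(dy).
\]
This last measure lies between $0$ and $2w\rho$, and Part I has total mass $2w$. Let $F(\xi)$ be the intensity measure of its members other than the seed.

\begin{lem}\label{lem:F}
The measure $F(\xi)$ has the following properties.
\begin{enumerate}
\item It is of the form $F_0+\int F_y\,\xi(dy)$, with uniformly bounded signed measures $F_y$.
\item Its image under the state $Y$, restricted to the states other than $\circ$, does not depend on $\xi$.
\item On the fillers $[0,v)$, identified with $v$, one has $F(\xi)-F(\bar\xi)=w\int(\mathrm d_x-\rho)\,\xi(dx^*)$.
\item The density of $F(\bar\xi)$ is negligible.
\end{enumerate}
\end{lem}

\begin{proof}
The first point holds by construction. Let $A$ be the set of the seed, with $A=\emptyset$ if there is no seed. The fillers whose state is not $\circ$ are those ending after time $2$. Their states are determined by $A\cap[2,3)$ and by $(g_k)_{k\ge1}$. By \eqref{eq:forget}, the distribution of $A\cap[2,3)$ in Part I is, on nonempty sets, $4K-1$ times its law under $\mu$. Its total mass is $2w$. So it does not depend on $\xi$, which proves the second point.

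The end of the first filler has distribution $2w\rho+w\int(\mathrm d_x-\rho)\,\xi(dx^*)$. The integral vanishes for $\bar\xi$, which is a multiple of $\rho$ on the starred states. This proves the third point.

The gaps of $A$ have length at least $1$, so a filler is never bounded by two endpoints of the seed. Its ends in $(0,3)$ are therefore one grid point, one endpoint of the seed, two consecutive grid points, or a grid point and an endpoint. For $\xi=\bar\xi$, the distribution of $g_0$ is at most $4w\rho$. The other grid points are independent of $g_0$ and of the seed, and have intensity at most $2\lambda$. So the cases involving only grid points have density $O(w\lambda^2)$. The other cases are covered by point 3 of Lemma \ref{lem:est}, whose second assertion deals with the choice $g_0=x$.
\end{proof}

\noindent\emph{Part II.} Complete a seed distributed according to $G|_{\rm rare}$. This part has mass $G({\rm rare})$. Let $F'$ be the intensity measure of the members other than the seed. Its density is negligible, by the preceding argument and point 2 of Lemma \ref{lem:est}.

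\medskip\noindent\emph{Part III.} Put
\[
\nu=G|_{\rm simple}-F(\bar\xi)-F'.
\]
By Lemmas \ref{lem:est} and \ref{lem:F}, $\nu$ is a positive measure. It has density at least $1/2$ on fillers, and its intervals have density at most $\lambda^2$. Every tiling covers each $t\in[0,3)$ once, so
\[
\int P_y(t\in A)\,\bar\xi(dy)+F(\bar\xi)(t\in A)=2w,\qquad
G|_{\rm rare}(t\in A)+F'(t\in A)=G({\rm rare}).
\]
With \eqref{eq:total}, this gives
\begin{equation}\label{eq:flow}
\nu(t\in A)=1-2w-G({\rm rare})\qquad\text{for all }t\in[0,3).
\end{equation}

\begin{lem}\label{lem:flow}
There is a measure of mass $1-2w-G({\rm rare})$ on tilings with $O(\lambda^3)$ members, whose members have intensity measure $\nu$.
\end{lem}

\begin{proof}
Write $A=[u,v)$. Since $\nu(t\in A)=\nu(u\le t)-\nu(v\le t)$, Equation \eqref{eq:flow} shows that $u$ and $v$ have the same density $\kappa$ on $(0,3)$. Counting the fillers that start at $t$ if $t\le3/2$, and those that end at $t$ otherwise, gives $\kappa(t)\ge\varepsilon$ almost everywhere.

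Call an outcome \emph{short} if $0<u<v<3$ and $v-u\le\lambda^{-3}/2$. Under each of the conditional laws $\nu(\,\cdot\mid v=t)$ and $\nu(\,\cdot\mid u=t)$, the short outcomes have probability at most $\lambda^2\cdot(\lambda^{-3}/2)/\varepsilon=1/2$. Couple these two laws so that the outcomes are never both short. To do so measurably in $t$, use opposite ends of one uniform variable to decide which outcome is short, and then draw the two outcomes independently given this decision.

These couplings define a kernel $H$ that sends an outcome ending at $t<3$ to one starting at $t$. Set $H=0$ when $v=3$. Then $\nu H=\nu|_{u>0}$, that is $\nu=\nu_0+\nu H$ with $\nu_0=\nu|_{u=0}$. A trajectory of $H$ has no two consecutive short outcomes, so it has at most $12\lambda^3+4$ members. Hence $\nu H^k=0$ for large $k$, and $\nu=\sum_{k\ge0}\nu_0H^k$. The trajectories started from $\nu_0$ are the required tilings. Their mass is given by \eqref{eq:flow} at $t=0$.
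\end{proof}

Part III is the measure of Lemma \ref{lem:flow}. The three parts add up to a probability measure $\mathcal T(\xi)$ on tilings.

\paragraph{Step 4. Distribution of the outcomes among the neurons.}
A \emph{configuration} consists of a state $y_i$ for each neuron and of a set of $n$ neurons, the \emph{pool}, such that:
\begin{itemize}
\item exactly one neuron, the \emph{leader}, has state $\bullet$, and at most one state is starred;
\item all the neurons of the pool, and at least $2K$ others, have state $\circ$.
\end{itemize}
The $4K-1$ neurons that are neither the leader nor in the pool are the \emph{outsiders}. Let $\xi$ be the sum of the Dirac masses at their states. We now give one outcome to each neuron.

First draw a \emph{plan}. Choose $K$ \emph{workers} uniformly in the pool. Form $K$ pairs with the first $2K$ outsiders in state $\circ$, and in each pair choose one \emph{retiring} member by a fair coin. The next pool is the present one, minus the workers, plus the retiring outsiders. \emph{Every neuron of the next pool receives the outcome $z_\circ$.} For an outsider $j$, put
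\[
\widetilde P_j=\begin{cases}
\mathrm d_{z_\circ}&\text{if $j$ retires},\\
2P_\circ-\mathrm d_{z_\circ}&\text{if the partner of $j$ retires},\\
P_{y_j}&\text{if $j$ is not in a pair}.
\end{cases}
\]
These are probability measures, since $P_\circ(z_\circ)\ge1/2$.

Next, independently of the plan, draw a tiling from $\mathcal T(\xi)$, and record from which term of the sum it comes. A seed from the term $\Gamma_{y_j}$ of Part I goes to the outsider $j$, or to its partner if $j$ retires. The member of the tiling that contains $0$ goes to the leader. It is never a seed of Part I. The remaining members are put on a list.

An outsider $j$ that has not received a seed receives an outcome with law $\widetilde P_j(\,\cdot\mid{\rm idle})$. Given the plan, this family of idle outcomes is drawn independently of the tiling. Thus the outcome of $j$ has law $\widetilde P_j$ given the plan. Each of these idle outcomes differs from $z_\circ$ with some probability $q_j=O(L^{-1/2})$. We couple them so that at most $\lceil\sum_jq_j\rceil=O(1)$ of them differ from $z_\circ$. For this, represent these events by consecutive arcs wound around a circle of length $1$.

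Finally, add to the list an independent family of outcomes with intensity measure $G|_{{\rm idle}\setminus\{z_\circ\}}$. This measure has mass at most $2\sqrt L$, so the family can be chosen with at most $\lceil2\sqrt L\rceil$ members. The list now has at most $2\sqrt L+O(\lambda^3)\le K$ entries. Fill it up to $K$ entries with copies of $z_\circ$, and assign it to the workers by a uniform bijection.

The states of the outcomes, together with the next pool, form a new configuration. Indeed, exactly one state is $\bullet$, by \eqref{eq:end} and the definition of fillers. Only a seed can be starred. Among the $3K-1$ outsiders that do not retire, all but $O(1)$ have the new state $\circ$. Let $\xi'$ be the measure associated with the new configuration.

\begin{lem}\label{lem:step}
Fix the present configuration.
\begin{enumerate}
\item The outcome of an outsider $j$ has law $P_{y_j}$. That of the leader has law
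\[
P_\bullet+\big(F(\xi)-F(\bar\xi)\big)\big|_{0\in A}.
\]
Away from $z_\circ$, the law of the outcome of a pool neuron coincides with
\[
P_\circ+n^{-1}\big(F(\xi)-F(\bar\xi)\big)\big|_{0\notin A}.
\]
\item Given the plan, the mean of $\xi'$ is $\bar\xi$.
\item Given the plan and the event that some new state is starred, this state is $x^*$ with $x$ of law $\rho$. Under this conditioning, $x$ is independent of the pair formed by the index and the outcome of the new leader.
\end{enumerate}
\end{lem}

\begin{proof}
The claim about outsiders follows by averaging $\widetilde P_j$ over the plan. Given the plan, the outcomes other than $z_\circ$ received by the leader and the workers have intensity measure
\begin{equation}\label{eq:roles}
F(\xi)+G|_{\rm rare}+F'+\nu+G|_{{\rm idle}\setminus\{z_\circ\}}=G|_{z\ne z_\circ}+F(\xi)-F(\bar\xi).
\end{equation}
The leader gets the part on $\{0\in A\}$, where $G$ equals $P_\bullet$. On $\{0\notin A\}$, the measure $G$ equals $nP_\circ$. After averaging over the plan, this second part is shared equally among the $n$ neurons of the pool. This proves the first point.

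Since $\sum_j\widetilde P_j=\sum_jP_{y_j}$, the new states of the outsiders have intensity $(4K-1)\pi$ given the plan. By \eqref{eq:roles} and point 2 of Lemma \ref{lem:F}, those of the other neurons have intensity $(n+1)\pi$ away from $\circ$. So the intensity of all the new states is $L\pi$ away from $\circ$. It is also $L\pi$ at $\circ$, because the total mass is $L$. Removing the new leader and the new pool leaves $\bar\xi$.

A starred outcome is a seed. Since all starred outcomes are rare, it is distributed according to a positive combination of the restrictions of the measures $P_y$ to $\{Y\text{ is starred}\}$. Its state therefore has law $\rho$, by \eqref{eq:forget}. By \eqref{eq:end}, this seed avoids $[2+\varepsilon,3)$. So the outcome with state $\bullet$ is the filler $[g,3)$, where $g$ is the last grid point before $3$. This point is independent of the seed, and the filler goes to a uniformly chosen worker. This proves the third point.
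\end{proof}

\paragraph{Step 5. The law of each neuron.}
Start from a configuration with one leader and all the other neurons in state $\circ$, and iterate Step 4. For $k\geq 0$, let $Z_k^i=(A_k^i,Y_k^i)$ be the outcome of neuron $i$ in block $k$, and let $\xi_k$ be the measure used in that block. The sets
\[
W_i=\bigcup_{k\ge0}(3k+A_k^i),\qquad i=1,\dots,L,
\]
partition $[0,\infty)$.

Let $\mathcal F_k$ be generated by everything drawn in the blocks before $k$, and let $\mathcal F_k^+$ be generated by $\mathcal F_k$ and the plan of block $k$. Fix $i$ and $k\ge1$, and put
\[
\mathcal G=\mathcal F_{k-1}^+\vee\sigma(Z_{k-1}^i)\subset\mathcal F_k.
\]
This $\sigma$-field contains all the past outcomes of neuron $i$. It also tells whether $i$ is an outsider, a pool neuron or the leader in block $k$. The law of $Z_k^i$ given $\mathcal F_k$ is provided by point 1 of Lemma \ref{lem:step}. We condition it on $\mathcal G$ in each of the three cases.
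\begin{itemize}
\item If $i$ is an outsider, this law is already $P_{Y_{k-1}^i}$.
\item The event that $i$ is in the pool belongs to $\mathcal F_{k-1}^+$, and $Z_{k-1}^i=z_\circ$ on this event. There, conditioning on $\mathcal G$ is the same as conditioning on $\mathcal F_{k-1}^+$. By point 2 of Lemma \ref{lem:step} and point 1 of Lemma \ref{lem:F}, the conditional mean of $F(\xi_k)$ is $F(\bar\xi)$. So the conditional law of $Z_k^i$ agrees with $P_\circ$ away from $z_\circ$, and hence everywhere.
\item If $i$ is the leader, point 3 of Lemma \ref{lem:step} shows that $\int(\mathrm d_x-\rho)\,\xi_k(dx^*)$ has conditional mean zero given $\mathcal G$. By point 3 of Lemma \ref{lem:F}, the conditional law of $Z_k^i$ is $P_\bullet$.
\end{itemize}
In all cases, $Z_k^i$ has law $P_{Y_{k-1}^i}$ given $Z_0^i,\dots,Z_{k-1}^i$. In particular $Y_1^i$ has law $\pi$. By Lemma \ref{lem:markov}, each $W_i\cap[6,\infty)$ is distributed as $V\cap[6,\infty)$. This is the required partition, so $\delta_c\ge1=\delta_*$. The reverse inequality and the last assertion of the theorem follow from Proposition \ref{prop:basic}. \qed

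\subsection{Proof of Corollary \ref{cor:unequal}}

Take $\delta=1$ and put $p_l=e^{-\lambda_l}$. Call the vector $(p_l)$ \emph{good} if a $1$-separated coupling exists. A good vector stays good when a coordinate is added, or when a coordinate is increased (by independent thinning).

It also stays good when a coordinate $p_1$ is replaced by $k\ge L_0$ copies of $p_1/k$. Indeed, let $(N_1',\dots,N_k')$ be an independent $1$-separated coupling with rates $\log k$, given by Theorem \ref{thm:main}. Replace $N_1$ by the trains $N_1\cup N_j'$, $j\le k$. An open unit interval that is empty for $N_1$ is then empty for one of these trains.

Choose an integer $q\ge L_0$ with $(1+1/q)^2\le1+\eta$, and let $C=4\log q$. For each $l$, there is $j_l\ge3$ with $q^{j_l+1}\le1/p_l<q^{j_l+2}$. Put
\[
r_l=\lceil q^{-j_l}/p_l\rceil\in[q,q^2],\qquad p_l'=\frac1{r_lq^{j_l}}.
\]
Then $p_l/(1+1/q)\le p_l'\le p_l$, so $\sum_lp_l'\ge1+1/q$. For each integer $r\in[q,q^2]$, let $k_r=\lfloor q^3\sum_{l:r_l=r}p_l'\rfloor$. We have $\sum_rk_r\ge q^3(1+1/q)-q^2=q^3$.

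For fixed $r$, the numbers $rq^3p_l'=q^{3-j_l}$ with $r_l=r$ have sum at least $rk_r$. Listed in decreasing order, their partial sums pass through every integer up to $rk_r$. So they contain $rk_r$ disjoint groups of sum $1$. Each group can be obtained from the number $1$ by repeated divisions into $q$ equal parts. To see this, note that its smallest value, if less than $1$, occurs a multiple of $q$ times, so that one can merge $q$ of these terms and use induction.

Start from the uniform vector of length $q^3$, which is good. Assign each coordinate to some $r$, using each $r$ at most $k_r$ times. Divide it into $r$ equal parts, and then divide each part according to an unused group for that $r$. The result is a good subvector of $(p_l')$. Hence $(p_l)$ is good. \qed

\end{document}
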